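# CONVERGENCE OF THE EXTENDED NEWTON METHOD FOR LINEAR COMPLEMENTARITY PROBLEMS IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that it is PSPACE-complete to decide whether the extended Newton method with full steps solves the linear complementarity problem with a given positive definite, not necessarily symmetric, matrix for every right-hand side and every initial point. This holds as soon as the Cayley transform of the matrix may have maximum norm $1/2+\delta$, whereas below $1/2$ the method always terminates. Hence it is equally hard to decide whether local convergence at a strongly regular degenerate solution is uniform under small perturbations. For symmetric matrices of bounded condition number, we prove PSPACE-completeness when the right-hand side and the initial point are given.

## 1. Introduction

Let $f:R^n\to R^n$ be a $C^1$ mapping. The complementarity problem asks for an $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)=0$. With $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$, taken componentwise, it becomes the system of $PC^1$ equations
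$$F(y)=f(y^+)+y^-=0 .$$
The pieces are the orthants. For $\sigma\in\{-1,1\}^n$, put $D_\sigma=\operatorname{diag}\sigma$ and $E_\sigma=(I+D_\sigma)/2$. On the orthant $D_\sigma y\ge0$, the mapping $F$ agrees with $f_\sigma(y)=f(E_\sigma y)+(I-E_\sigma)y$. The extended Newton method of Kojima and Shindo [14] reads as follows.

**Algorithm EN.**

Step 0. Take $y^0\in R^n$, and let $k=0$.

Step 1. Take any $\sigma=\sigma^k$ with $D_\sigma y^k\ge0$.

Step 2. Let $y^{k+1}=y^k-Df_\sigma(y^k)^{-1}F(y^k)$, increase $k$ by one, and return to Step 1.

Theorem 1 of [14] gives quadratic convergence from every point of some ball around a solution $z$ satisfying the next condition.

**Condition 1.** Whenever $D_\sigma z\ge0$, the Jacobian $Df_\sigma$ is nonsingular at $z$ and Lipschitz continuous near $z$.

That theorem was motivated by solutions lying close to a boundary between pieces, where the iterates may oscillate. It covers solutions lying exactly on the boundary. For a solution merely close to the boundary, however, the ball it provides is small. This raises a natural question: when does one ball serve all small perturbations of a degenerate system? We shall see that this leads to the global convergence of the method for $f(x)=Mx+q$ with arbitrary $q$.

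In this affine case the method is also called the Newton-min or primal-dual active set method. Sufficient conditions for global convergence involve sign structure (Aganagić [2], Hintermüller, Ito and Kunisch [13]) or a small Cayley transform $S=(I+M)^{-1}(I-M)$ (Mangasarian [15], Guo [12]). In particular, $\|S\|_\infty<1/2$ suffices (Radons and Rump [16]). Ben Gharbia and Gilbert [3] showed that the method can cycle when $M$ is a P-matrix. In [4] they studied the class of matrices for which it converges for all $q$ and all initial points, and showed that excluding cycles of length two gives exactly the P-matrices. To our knowledge, neither a description of the whole class nor the complexity of recognizing it was known.

We prove that this class is PSPACE-complete to recognize, even among positive definite matrices with $\|S\|_\infty\le1/2+\delta$. Unless NP = PSPACE, therefore, neither membership nor nonmembership has certificates checkable in polynomial time. By comparison, recognizing P-matrices is coNP-complete (Coxson [6]).

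PSPACE-completeness is known for questions about the path or the output of several terminating algorithms: the Lemke–Howson method (Goldberg, Papadimitriou and Savani [10]), the simplex method (Adler, Papadimitriou and Rubinstein [1], Fearnley and Savani [8]) and all-switches strategy improvement [9]. We borrow from that work the plan of making an algorithm iterate a Boolean circuit. The new difficulty is the quantifier over $q$. This vector sets the threshold of every gate, so a general $q$ destroys the circuit. We construct a matrix for which an oscillation can persist only if all the thresholds are nearly correct.

Section 2 collects elementary facts on cycles. Section 3 relates them to nonlinear problems near a solution that is degenerate in all components (Theorem 1). Section 4 proves the main result (Theorem 2). Section 5 treats symmetric matrices with given $q$ and $y^0$ (Theorem 3).

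## 2. Cycles

Throughout, $M$ is a P-matrix, that is, all its principal minors are positive. Then $M_\sigma=ME_\sigma+I-E_\sigma$ is nonsingular for every $\sigma$, and $L(y)=My^++y^-$ is a bijection with a Lipschitz continuous inverse (see Cottle, Pang and Stone [5]). We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

**Definition.** A *run* for $(M,q)$ is a sequence $(y^k,\sigma^k)$ such that
$$D_{\sigma^k}y^k\ge0,\qquad M_{\sigma^k}y^{k+1}=-q .$$
It *terminates* if $L(y^k)+q=0$ for some $k$; all later points then equal $y^k$. Periodic runs are indexed by all integers. A *cycle* is a periodic run in which $y^k$ is not constant, and it is *strict* if no component of any $y^k$ vanishes. We call $M$ *acyclic* if no $q$ admits a cycle.

A cycle does not terminate. Multiplying $q$ and all $y^k$ by a positive number preserves runs.

**Lemma 1.** If $(M,q)$ has no cycle, then every run terminates within $2^n$ steps.

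*Proof:* We have $\sigma^i=\sigma^j$ for some $0\le i<j\le2^n$. Repeating the terms numbered $i+1,\dots,j$ gives a periodic run, so $y^{i+1}=y^j$. This point lies in the orthant $\sigma^i$ and solves $M_{\sigma^i}y=-q$. Hence it is a solution. (Q.E.D.)

Since $M_\sigma=\frac12(I+M)(I-SD_\sigma)$, the Newton equation can be written as
$$y^k=b+Su^k,\qquad u^k=D_{\sigma^{k-1}}y^k, \tag{2.1}$$
where $b=-2(I+M)^{-1}q$. Conversely, any $S$ with $\|S\|\le r<1$ arises from $M=(I-S)(I+S)^{-1}$. For $x=(I+S)w$ we have $x^TMx=\|w\|^2-\|Sw\|^2$. Hence
$$x^TMx\ge\frac{1-r}{1+r}\|x\|^2,\qquad \|M\|\le\frac{1+r}{1-r}. \tag{2.2}$$

For a periodic real sequence, let $\operatorname{osc}$ denote its maximum minus its minimum.

**Lemma 2.** In a periodic run, $\operatorname{osc}u_i\le2\operatorname{osc}y_i$ for every $i$. If $\sigma_i^k$ is constant, then $\operatorname{osc}u_i=\operatorname{osc}y_i$.

*Proof:* The second assertion is clear. If $\sigma_i^k$ is not constant, then $\min_ky_i^k\le0\le\max_ky_i^k$, so that $|u_i^k|=|y_i^k|\le\operatorname{osc}y_i$. (Q.E.D.)

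**Remark.** By (2.1) and Lemma 2, $\max_i\operatorname{osc}y_i\le2\|S\|_\infty\max_i\operatorname{osc}y_i$. This recovers the known fact [16] that $M$ is acyclic when $\|S\|_\infty<1/2$.

## 3. Convergence near a Degenerate Solution

We consider the perturbed systems $F(y)+q=0$ under the following condition.

**Condition 2.**

(a) $f(0)=0$, and $M=Df(0)$ is a P-matrix.

(b) $Df$ is Lipschitz continuous near $0$.

Thus $0$ lies on every piece, and it is a strongly regular solution in the sense of Robinson [17]. We say that Algorithm EN is *stable* at $0$ if there is a $\gamma>0$ with the following property: whenever $\|q\|\le\gamma$ and $\|y^0\|\le\gamma$, every sequence that it generates for $F+q$ converges to a solution.

**Theorem 1.** Assume Condition 2.

(A) If $M$ is acyclic, then Algorithm EN is stable at $0$, and each of these sequences converges quadratically.

(B) If $(M,q_0)$ has a strict cycle for some $q_0$, then Algorithm EN is not stable at $0$.

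(C) For $f(x)=Mx$, stability at $0$ is equivalent to acyclicity of $M$.

*Proof:* As $y,z\to0$ we have
$$F(y)-F(z)=L(y)-L(z)+o(\|y-z\|). \tag{3.1}$$

(A) By (3.1) and the contraction principle, $F+q$ has a zero $z(q)$ for small $q$, and $z(q)\to0$ as $q\to0$. With $z=z(q)$, a step from $y$ to $y'$ satisfies
$$y'-z=y-z-M_\sigma^{-1}\{L(y)-L(z)\}+o(\|y-z\|). \tag{3.2}$$
In particular, one step multiplies the error by at most a constant. Let $N=2^n$. We claim that $\|y^N-z\|\le\frac12\|y^0-z\|$ whenever $q$ and $y^0$ are small enough.

Otherwise take counterexamples with $q_j\to0$ and $y_j^0\to0$. Put $z_j=z(q_j)$ and $t_j=\|y_j^0-z_j\|$. Along a subsequence, the vectors $\sigma^0,\dots,\sigma^N$ do not depend on $j$, and $(y_j^k-z_j)/t_j\to e^k$ for $k\le N$. Moreover $\|e^N\|\ge1/2$.

Take $C>\max_k\|e^k\|$, and truncate every component of $z_j/t_j$ to $[-C,C]$. Along a further subsequence the truncated vectors converge to some $a$. For $\|e\|<C$, truncating a vector $w$ in this way changes neither $L(w+e)-L(w)$ nor the signs of $w+e$. Hence (3.2) shows that the points $a+e^k$ begin a run for $(M,-L(a))$. Lemma 1 and the injectivity of $L$ give $e^N=0$, a contradiction.

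Applying the claim repeatedly, we obtain $y^k\to z(q)$. Condition 1 holds at $z(q)$, so the convergence is quadratic by Theorem 1 of [14].

(B) Let $(\bar y^k)$ be a strict cycle, and let $\epsilon>0$ be smaller than every $|\bar y_i^k|$. Take $q=tq_0$. As $t\downarrow0$, a step from any point within $\epsilon t$ of $t\bar y^k$ leads to $t\bar y^{k+1}+o(t)$. For small $t$, the sequence starting from $t\bar y^0$ thus stays within $\epsilon t$ of $t\bar y^k$ for all $k$. Some component of $\bar y^k$ changes sign periodically, so the sequence does not converge.

(C) This follows from (A) and the fact that any cycle can be scaled down. (Q.E.D.)

## 4. Complexity of Deciding Convergence

We study three problems with rational data.

**Problem 1.** Given $M$, $q$ and $y^0$, does every run from $y^0$ terminate?

**Problem 2.** Given $M$ and $q$, does every run terminate?

**Problem 3.** Given $M$, is it acyclic?

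Three lemmas prepare the main theorem.

**Lemma 3.** For P-matrices, Problems 1, 2 and 3 can be decided in polynomial space.

*Proof:* By Savitch's theorem [18], it suffices to verify negative answers nondeterministically in polynomial space. Write $y(\sigma,q)=-M_\sigma^{-1}q$. A periodic sequence $(\sigma^k)$ defines a cycle if and only if
$$D_{\sigma^k}y(\sigma^{k-1},q)\ge0\ \text{ for all }k,\qquad \sigma_i^ky_i(\sigma^k,q)<0\ \text{ for some }i,k .$$
For given $q$, we can guess and check such a sequence one term at a time. We can do the same for a path leading to it from $y^0$.

For Problem 3, fix the sequence and the pair $i,k$. By scaling $q$, we may replace "$<0$" by "$\le-1$". We obtain finitely many linear inequalities in $q$, each of polynomial encoding length. A nonempty polyhedron of this kind contains a rational point of polynomial encoding length, regardless of the number of inequalities (Schrijver [19], Theorem 10.2). So we can also guess $q$. (Q.E.D.)

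By a *network* we mean a mapping $T:\{-1,1\}^m\to\{-1,1\}^m$ of the form
$$T_j(\xi)=\operatorname{sgn}\Big(w_{j0}+\sum_{l=1}^mw_{jl}\xi_l\Big),$$
where the $w_{jl}$ are integers and $\sum_{l=0}^m|w_{jl}|\in\{1,3\}$. The argument of $\operatorname{sgn}$ is then an odd integer. Put $\bar w_j=\sum_{l=1}^mw_{jl}$. An orbit $\xi^k=T(\xi^{k-1})$ is *good* if $\xi_1^k=1$ for all $k$. The next lemma is a routine form of circuit iteration.

**Lemma 4.** Fix a language in PSPACE. From any word we can compute, in polynomial time, a network $T$ and a state $\xi^0$ with the following properties.

(A) If the word is in the language, the orbit of $\xi^0$ is good.

(B) Otherwise $T$ has no good periodic orbit, and the orbit of $\xi^0$ has $\xi_1^k=-1$ for three consecutive values of $k$.

*Proof:* Take a deterministic machine for the language whose configurations have $h$ bits, with $h$ polynomial in the length of the word. We may assume that it reaches a stationary halting configuration in fewer than $2^h$ steps. Let $c_0$ be the initial configuration. Define a mapping $C$ on triples consisting of a flag, a configuration and a counter:
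$$C(a,c,t)=\begin{cases}(\text{true},\ \text{successor of }c,\ t+1)&\text{if }t<2^h-1,\\ (\text{“}c\text{ is accepting”},\ c_0,\ 0)&\text{if }t=2^h-1.\end{cases}$$
It has exactly one periodic orbit, which contains $C(\text{true},c_0,0)$. The flag is always true on this orbit if and only if the word is accepted.

Compute $C$ by a layered circuit of polynomial size and depth $\ell\ge3$, using AND, OR, NOT, copy and constant gates. With $1$ standing for true, each gate has the required form. Let $T$ update all gates simultaneously, with the first layer reading the last one. Give the output flag the index $1$.

The last layer at time $k+\ell$ is the image under $C$ of the last layer at time $k$. Thus every periodic orbit of $T$ contains the periodic orbit of $C$. Let $\xi^0$ consist of the gate values for the input $(\text{true},c_0,0)$. Its orbit displays each point of the periodic orbit of $C$ for $\ell$ consecutive steps. This proves (A) and (B). (Q.E.D.)

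By adding constant gates, we may assume that $m$ exceeds any given constant.

The network will be driven by a ring of $P$ variables, which we call the *clock*. Cyclic matrices were used to produce Newton cycles in [3] and by Griewank, Bernt, Radons and Streubel [11]. We need a converse: when the coupling is close to $1/2$, only one pattern of oscillation is possible, whatever the right-hand side. Indices of the ring are read modulo $P$.

**Lemma 5.** There is an absolute constant $P_0\ge10$ with the following property. Let $P\ge P_0$ and $1/2\le s\le1/2+2^{-P}$. Let $y_i^k$ and $\sigma_i^k\in\{-1,1\}$ be periodic in $k$, with $\sigma_i^ky_i^k\ge0$, and put $u_i^k=\sigma_i^{k-1}y_i^k$. Suppose that
$$y_i^k=\beta_i+su_{i-1}^k+e_i^k,\qquad |e_i^k|\le2^{-P},\qquad \max_i\operatorname{osc}y_i=1 .$$
Then $1/4\le\beta_i\le1$ for all $i$. Moreover, after a shift of time,
$$\sigma_i^k=-1\quad\text{if and only if}\quad i\equiv k+1 . \tag{4.1}$$

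*Proof:* Write $a\approx a'$ if $|a-a'|$ is at most an absolute constant times $P2^{-P}$. The argument of Lemma 2 gives
$$\operatorname{osc}y_i\le s\operatorname{osc}u_{i-1}+2\cdot2^{-P}\le\operatorname{osc}y_{i-1}+4\cdot2^{-P}.$$
Going around the ring, we obtain $\operatorname{osc}y_i\approx1$ and $\operatorname{osc}u_i\approx2$ for all $i$.

Hence no $\sigma_i^k$ is constant in $k$, and $|u_i^k|=|y_i^k|\le1$. It follows that the extreme values of $u_i$ are $\approx\pm1$. Those of $y_i$ are $\approx0$ and $\approx\iota_i$, for some $\iota_i\in\{-1,1\}$. Comparing the midpoints of these ranges, we get $\beta_i\approx\iota_i/2$, and so
$$\iota_iy_i^k\approx(1+\iota_iu_{i-1}^k)/2 . \tag{4.2}$$

We show that $\iota_i=1$. Choose $k$ with $u_i^k\approx-1$. Then $\iota_iy_i^k\approx1$ and $\sigma_i^{k-1}=-\iota_i$, so $y_i^{k-1}\approx0$. If $\iota_i=-1$, then (4.2) gives $u_{i-1}^{k-1}\approx1$ and $u_{i-1}^k\approx-1$. In that case both $y_{i-1}^{k-1}$ and $y_{i-1}^k$ have modulus $\approx1$, so both have the sign $\iota_{i-1}$. This implies $u_{i-1}^k>0$, a contradiction. Thus $\iota_i=1$ and $\beta_i\approx1/2$.

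Let $N_k=\{i:\sigma_i^k=-1\}$. If $i\in N_k$, then (4.2) forces $u_{i-1}^k\approx-1$. Therefore $y_{i-1}^k\approx1$ and $i-1\in N_{k-1}$. So $N_k\subset N_{k-1}+1$, and equality holds by periodicity. These sets are nonempty.

If $N_{k-1}$ had two elements, we could write them as $i$ and $i+r$ with $1\le r\le P/2$. Then $y_{i+1}^k\approx0$ and $y_{i+r}^k\approx1$. On the other hand, (4.2) gives $y_{l+1}^k\le(1+y_l^k)/2+O(P2^{-P})$ for every $l$. Consequently
$$y_{i+r}^k\le1-2^{-P/2}+O(P2^{-P}),$$
which is impossible for large $P$. Thus each $N_k$ has one element, and (4.1) follows. (Q.E.D.)

**Theorem 2.** Fix $0<\delta\le1/10$. Problems 1, 2 and 3 are PSPACE-complete for matrices $M$, not necessarily symmetric, whose Cayley transforms satisfy
$$\|S\|_\infty\le\tfrac12+\delta,\qquad\|S\|\le\tfrac12+\delta .$$
More precisely, fix a language in PSPACE. From any word we can compute in polynomial time such an $M$ and vectors $q,y^0$ with the following properties.

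(A) If the word is in the language, the run from $y^0$ is unique and enters a strict cycle.

(B) Otherwise $M$ is acyclic.

By (2.2), all these matrices satisfy $x^TMx\ge\|x\|^2/4$ and $\|M\|\le4$.

*Proof:* By Lemma 3, and since PSPACE is closed under complement, it suffices to prove (A) and (B).

The clock will be slightly too weak to oscillate by itself, and the gates will supply the missing feedback. Each gate is driven through the values $1$, $-1$ and $0$. If its threshold is off by $\theta$, its feedback is reduced by an amount nearly proportional to
$$1+|\theta|-\tfrac12|\theta+1|-\tfrac12|\theta-1|=\min\{|\theta|,1\}. \tag{4.3}$$
Thus the clock can keep running only if every threshold is nearly correct.

**(i) Construction.** Take $T$ and $\xi^0$ from Lemma 4. Fix $P\ge P_0$ with $2^{-P}\le\delta/2$. From now on, constants in $O(\cdot)$ depend only on $P$, and $m$ is sufficiently large.

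The increasing function $\sum_{r=1}^{P-1}s^r$ is less than $1$ at $s=1/2$ and greater than $1$ at $s=1/2+2^{-P}$. By bisection we find a rational $s$ in this interval such that
$$0<\kappa:=1-\sum_{r=1}^{P-1}s^r\le m^{-8}.$$
Put
$$\mu=m^{-4},\qquad\nu=m^{-5},\qquad\eta=\frac{s\kappa}{m+\nu-\nu/P}.$$
Then $\kappa\le\mu^2$, $m^2\mu^2=\nu/m$ and $m\eta\le\kappa$.

Define a circulant matrix $K$ on $R^P$ by
$$(Kh)_k=h_{k+1}-\sum_{r=1}^{P-1}s^rh_{k+1-r}.$$
Its row sums and column sums equal $\kappa$. On vectors with zero sum, its eigenvalues have moduli $|1-\sum_rs^r\omega^r|$, where $\omega^P=1$ and $\omega\ne1$. Taking real parts, we see that these moduli are at least $(1-\cos(2\pi/P))/2$. Since $K$ is normal, $K^{-1}$ has norm $O(1)$ on this subspace.

There are $P$ clock variables $y_i$ and $Pm$ gate variables $y_v$. Here $v=(p,j)$, where $p$ is a residue modulo $P$ and $1\le j\le m$. The *phase* of $v$ at time $k$ is the residue $\tau\in\{0,\dots,P-1\}$ of $k-p$. We define two $P$-periodic functions $d_v(k)$ and $\Gamma_v(k)$ by the following table, in which $\nu_1=\nu$ and $\nu_j=0$ for $j\ge2$.

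| $\tau$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $d_v$ | $\mu w_{j0}$ | 1 | 1 | 1 | $-1$ | $-1$ | $-1$ | 0 | 0 | 0 |
| $\Gamma_v$ | 0 | $-\nu_j$ | $-\frac12$ | 0 | 0 | $-\frac12$ | 0 | 0 | $1+\nu_j$ | 0 |

As a vector in $R^P$, $\Gamma_v$ has zero sum. Hence $c_v=K^{-1}\Gamma_v$ is $O(1)$. We specify (2.1) by
$$y_i^k=h_i^k+su_{i-1}^k,\qquad h_i^k=b_i+\eta\sum_v(c_v)_i\,u_v^k, \tag{4.4}$$
$$y_v^k=b_v+\frac12\sum_id_v(i)(su_{i-1}^k-u_i^k)+\mu\sum_{l=1}^mw_{jl}u_{(p-1,l)}^k. \tag{4.5}$$
Note that when $v$ has phase $\tau$, its inputs $(p-1,l)$ have phase $\tau+1$.

To obtain $S$, multiply every gate variable by $\mu$. This change of units preserves runs. The resulting matrix consists of the ring entries $s$ and a remainder with the following entries:

- those from gates to the clock are $O(\eta/\mu)=O(m^{-5})$;
- those in a gate row are $O(\mu)$, and at most $P+3$ of them are nonzero.

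All absolute row and column sums of the remainder are therefore $O(m^{-3})$, and the norm bounds of the theorem hold. All data are computable in polynomial time. We continue in the units of (4.4) and (4.5).

We record two identities. Suppose that $i\equiv k$ is the only clock index with $\sigma_i^{k-1}=-1$. Following (4.4) once around the ring, we obtain
$$(1+s^P)\,y_{k+1}^k=(Kh^k)_k=(Kb)_k+\eta\Phi^k,\qquad \Phi^k=\sum_v\Gamma_v(k)u_v^k, \tag{4.6}$$
where $K$ acts on the clock components of $b$.

Suppose in addition that $h_i^k=s+O(\kappa)$ for all $i$. Then $y_{k+1}^k=O(\kappa)$, and $y_k^k=(h_{k+1}^k-y_{k+1}^k)/s=1+O(\kappa)$. The quantity $\frac12(su_{i-1}^k-u_i^k)$ equals $y_k^k-h_i^k/2$ if $i\equiv k$, and $-h_i^k/2$ otherwise. So (4.5) becomes
$$y_v^k=b_v'+d_v(k)+\mu\sum_{l=1}^mw_{jl}u_{(p-1,l)}^k+O(\mu^2),\qquad b_v'=b_v-\frac s2\sum_id_v(i). \tag{4.7}$$

**(ii) A good orbit gives a strict cycle.** Assume that the orbit $(\xi^k)$ of $\xi^0$ is good. Choose $b$ so that $b_i=s$ and $b_v'=m\mu^2$.

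We prescribe the signs at time $k$ as follows. The clock obeys (4.1). A gate $(p,j)$ has sign $\xi_j^k$ in phase $0$, sign $-1$ in phases $4,5,6$, and sign $+1$ otherwise. Let $y^0$ be the sign vector prescribed for time $0$. We show by induction that $y^k$ has the prescribed signs and no zero component.

Assume this at time $k-1$. Let $X$ and $Y$ be the largest moduli of a clock variable and of a gate variable at time $k$. Then
$$X\le s+sX+O(\kappa)Y,\qquad Y\le O(1+X)+3\mu Y .$$
Thus $X$ and $Y$ are $O(1)$, and $h_i^k=s+O(\kappa)$. Hence (4.6) and (4.7) apply. Starting from $y_{k+1}^k=O(\kappa)$, equation (4.4) shows that all the other clock variables are positive.

By (4.7), $y_v^k=d_v(k)+O(\mu)$. This gives the signs in phases $1$ to $6$. It also shows that, up to $O(\mu)$, the output $u_v^k$ equals

- $\xi_j^{k-1}$ in phase $1$,
- $1$ in phases $3$ and $6$,
- $0$ in phase $0$ and in phases $\ge7$.

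Substituting these values into (4.7), we find, up to $O(\mu^2)$,
$$y_v^k-m\mu^2=\begin{cases}\mu\big(w_{j0}+\sum_lw_{jl}\xi_l^{k-1}\big)&\text{in phase }0,\\ 1+\mu\bar w_j&\text{in phase }2,\\ -1+\mu\bar w_j&\text{in phase }5,\\ 0&\text{in phases }\ge7.\end{cases}$$
So all gates have the prescribed signs. Since $u_v^k=y_v^k$ in phase $2$ and $u_v^k=-y_v^k$ in phase $5$, the terms $\mu\bar w_j$ cancel in $\Phi^k$. Using $\xi_1^{k-1}=1$, we obtain $\Phi^k=-m-\nu+O(\nu/m)$. Now (4.6) gives
$$(1+s^P)y_{k+1}^k=s\kappa+\eta\Phi^k=\eta\nu\{-1/P+O(1/m)\}<0 .$$
This completes the induction. The run is unique and eventually periodic, and it is never constant. Thus (A) holds.

**(iii) The clock in an arbitrary cycle.** Now let $b$ be arbitrary, and suppose that there is a cycle. We shall derive a good periodic orbit of $T$.

Let $o$ and $o'$ be the largest oscillations of a clock variable and of a gate variable. By (4.5) and Lemma 2, $o'\le O(o)+6\mu o'$. Hence $o'=O(o)$ and $o>0$. Scale $b$ and the cycle so that $o=1$.

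Let $\zeta_v$ be the value of $u_v$ at one fixed time, and put $\beta_i=b_i+\eta\sum_v(c_v)_i\zeta_v$. Then $h_i^k=\beta_i+O(\kappa)$. Lemma 5 applies, so we may assume (4.1), and (4.6) holds for all $k$.

Since $y_{k+1}^k\le0$, we have $(K\beta)_k\le O(\kappa)$. Choose $k$ such that $\beta_{k+1}$ is the largest component of $\beta$. Then
$$\sum_{r=1}^{P-1}s^r(\beta_{k+1}-\beta_{k+1-r})=(K\beta)_k-\kappa\beta_{k+1}\le O(\kappa).$$
All terms on the left are nonnegative, so the $\beta_i$ differ from one another by $O(\kappa)$. After another scaling, by a factor between $1/2$ and $3$, we have $\beta_i=s+O(\kappa)$. Therefore (4.7) holds for all $k$.

Let $J$ be any set of $P$ consecutive times. By (4.6),
$$(K\beta)_k+\eta\sum_v\Gamma_v(k)(u_v^k-\zeta_v)\le0 .$$
We sum this over $k\in J$. The terms containing $\zeta_v$ vanish, because $\Gamma_v$ has zero sum. Also
$$\sum_{k\in J}(K\beta)_k=\kappa\sum_i\beta_i=\eta\{Pm+(P-1)\nu+O(m\kappa)\}.$$
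Write $u_v[\tau]$ for the value of $u_v$ at the time in $J$ when $v$ has phase $\tau$. We obtain
$$\sum_v\Xi_v\le\nu\Big\{\sum_p\big(u_{(p,1)}[1]-u_{(p,1)}[8]\big)-(P-1)\Big\}+O(m\mu^2), \tag{4.8}$$
where
$$\Xi_v=1+u_v[8]-\tfrac12u_v[2]-\tfrac12u_v[5].$$
Since all oscillations are $O(1)$, the right side of (4.8) is $O(\nu)$.

**(iv) The thresholds are nearly correct.** We use the following observation:
$$|y_v^{k-1}-a|\le\epsilon\ \text{ and }\ |y_v^k-a|\le\epsilon\quad\text{imply}\quad\big|u_v^k-|a|\big|\le3\epsilon . \tag{4.9}$$
Indeed, if $|a|>\epsilon$, both values have the sign of $a$. Otherwise $|u_v^k|\le2\epsilon$.

Let $\theta_v$ be the value of $y_v$ at one fixed time of phase $8$. Subtracting two instances of (4.7), we get
$$y_v^k=\theta_v+d_v(k)+O(\mu)\qquad\text{for all }k.$$
By (4.9) and (4.3), $\Xi_v=\min\{|\theta_v|,1\}+O(\mu)$. Hence (4.8) implies $\theta_v=O(m\mu)$ for every $v$.

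We now sharpen this estimate. Define $\xi_j^k=\sigma_{(k,j)}^k$, the sign of the $j$-th gate of phase $0$ at time $k$. This is a periodic sequence. Since $y_v^k=d_v(k)+O(m\mu)$, the output $u_v^k$ equals, up to $O(m\mu)$,

- $\xi_j^{k-1}$ in phase $1$,
- $1$ in phases $3$ and $6$,
- $0$ in phases $8$ and $9$.

Equation (4.7) in phase $8$ now gives $b_v'=\theta_v+O(m\mu^2)$. Thus, up to $O(m\mu^2)$,
$$y_v^k-\theta_v=\begin{cases}\mu\big(w_{j0}+\sum_lw_{jl}\xi_l^{k-1}\big)&\text{in phase }0,\\ 1+\mu\bar w_j&\text{in phase }2,\\ -1+\mu\bar w_j&\text{in phase }5,\\ 0&\text{in phases }7,8.\end{cases} \tag{4.10}$$
Again $u_v=y_v$ in phase $2$ and $u_v=-y_v$ in phase $5$. Together with (4.9), this gives $\Xi_v=|\theta_v|+O(m\mu^2)$. Inserting it into (4.8), we arrive at
$$\sum_v|\theta_v|\le\nu\Big\{\sum_{k\in J}\xi_1^{k-1}-(P-1)+O(1/m)\Big\}. \tag{4.11}$$

If $\xi_1^{k-1}=-1$ for some $k\in J$, the right side of (4.11) would be negative. As $J$ is arbitrary, $\xi_1^k=1$ for all $k$. Furthermore, (4.11) gives $\theta_v=O(\nu)=O(\mu/m)$. The first line of (4.10) then shows that $\xi^k=T(\xi^{k-1})$.

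So $T$ has a good periodic orbit. By Lemma 4 the word is in the language, and (B) follows. (Q.E.D.)

**Corollary.** Within the class of matrices in Theorem 2, the following hold.

(A) It is PSPACE-complete to decide whether Algorithm EN is stable at $0$ for $f(x)=Mx$.

(B) There is a $c>0$ such that, for infinitely many $n$, some matrix of order $n$ is not acyclic but has no cycle of period less than $2^{c\sqrt n}$, for any $q$.

*Proof:* (A) follows from Theorems 1 and 2. For (B), build $T$ as in Lemma 4 from an $h$-bit counter whose flag is always true. A layered circuit with $m=O(h^2)$ gates suffices, and every periodic orbit of $T$ has period at least $2^h$. Part (ii) above gives a cycle. By parts (iii) and (iv), the signs of any cycle carry a periodic orbit of $T$. Finally, $n=P(m+1)$. (Q.E.D.)

Part (B) needs no complexity assumption. It shows that excluding all cycles of polynomial length does not guarantee convergence.

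## 5. Symmetric Matrices

When $M$ is symmetric positive definite, the complementarity problem amounts to minimizing a strictly convex quadratic function over $x\ge0$. Here we write the Newton equation as
$$y^k=-q-(M-I)x^k,\qquad x^k=E_{\sigma^{k-1}}y^k .$$

**Example.** We use the matrix of a cycling example of Curtis, Han and Robinson [7], with a different right-hand side:
$$H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad c=\begin{pmatrix}15\\7\\-21\end{pmatrix}.$$
The matrix is positive definite, with $\operatorname{tr}H=20$ and $\operatorname{tr}H^{-1}=26$. Its eigenvalues therefore lie in $[1/26,20]$. Four Newton steps for $(H,c)$ are listed below.

| Line | $\{i:\sigma_i=1\}$ | next point $y$ | $x=E_\sigma y$ |
|---|---|---|---|
| 0 | $\{3\}$ | $(0,8,3)$ | $X_0=(0,0,3)$ |
| 1 | $\{1,2,3\}$ | $(-40,12,-17)$ | $X_1=(-40,12,-17)$ |
| 2 | $\{2\}$ | $(-100,-7,154)/9$ | $X_2=(0,-7/9,0)$ |
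| $*$ | $\{2,3\}$ | $(-40,28,77)/19$ | $(0,28,77)/19$ |

Line 1 leads to line 2, and line 2 leads to line 0. After line 0, a positive perturbation of $y_1$ leads to line 1. A negative perturbation leads to line $*$, which repeats itself.

**Theorem 3.** Problem 1 is PSPACE-complete for symmetric matrices with eigenvalues in $[1/30,21]$.

*Proof:* Membership follows from Lemma 3. Take $T$ and the orbit $(\xi^k)$ of $\xi^0$ from Lemma 4. In this proof we put
$$\mu=m^{-3},\qquad\Lambda=m^{-4},\qquad\lambda=m^{-5}.$$

**(i) Construction.** The variables are a clock $y_C\in R^3$, gates $y_v$ with $v=(p,j)$ and $p$ taken modulo $3$, and a switch $y_*$.

The vectors $X_0,X_1,X_2$ are linearly independent. So we can define $a_v,a_*\in R^3$ by
$$a_v^TX_p=\mu(w_{j0}-\bar w_j),\qquad a_v^TX_{p+1}=1,\qquad a_v^TX_{p+2}=0,$$
$$a_*^TX_0=1,\qquad a_*^TX_1=0,\qquad a_*^TX_2=-\mu^2/(2m).$$
Then $a_*=(-17/120,\,0,\,1/3)+O(\mu^2)$.

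Let $W$ be the symmetric matrix with entry $2w_{jl}$ between $(p,j)$ and $(p-1,l)$, and zeros elsewhere. Its absolute row sums are $O(m)$. Let $\chi_v=1$ for $v=(1,1)$ and $\chi_v=0$ otherwise. We define $M$ and $q$ by the equations
$$\begin{aligned}y_C&=-c-(\Lambda^2/20,0,0)^T-(H-I)x_C+\lambda\sum_va_vx_v+\Lambda a_*x_*,\\ y_v&=\lambda a_v^Tx_C+\mu\sum_{v'}W_{vv'}x_{v'}+\mu^2\chi_vx_*,\\ y_*&=\Lambda a_*^Tx_C+\mu^2x_{(1,1)}.\end{aligned} \tag{5.1}$$
The matrix $M$ is symmetric and differs from $H\oplus I$ by $O(m^{-2})$ in norm. Hence the eigenvalue bounds hold for large $m$.

For every sign vector, the solution of (5.1) satisfies $y_C=O(1)$, $y_v=O(\lambda)$ and $y_*=O(\Lambda)$. The clock therefore follows the table up to $O(\Lambda^2)$. We choose $y^0_{(0,j)}=\xi_j^0$, and let all other components of $y^0$ equal $1$.

**(ii) Simulation.** Suppose that each point $y^k$, $k\ge1$, computed so far came from line $k\bmod3$. Then
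$$y_v^k/\lambda=a_v^TX_k+O(m\mu).$$
Assume inductively that $\sigma_{(k-1,l)}^{k-1}=\xi_l^{k-1}$ for all $l$. Up to $O(m\mu)$, we then have $x_{(k-1,l)}^k/\lambda=(1+\xi_l^{k-1})/2$ and $x_{(k+1,l)}^k/\lambda=0$. Equation (5.1) gives
$$y_{(k,j)}^k=\lambda\mu\Big\{w_{j0}+\sum_lw_{jl}\xi_l^{k-1}+O(1/m)\Big\},$$
so that $\sigma_{(k,j)}^k=\xi_j^k$. For $k\equiv2$ it also gives
$$y_*^k=\frac{\Lambda\mu^2}{2m}\{\xi_1^{k-1}+O(1/m)\}.$$

The next step uses line 0, and $x_*^{k+1}/\Lambda=(1+\xi_1^{k-1})/2+O(\mu^2)$. In line 0, adding a vector $r$ to the right side of the clock equation changes $y_1$ by $r_1+5r_3/7$. Since $-17/120+5/21=27/280$ and $m\lambda^2=\Lambda^2/m$, we obtain
$$y_1^{k+1}=\Lambda^2\Big\{-\frac1{20}+\frac{27}{280}\cdot\frac{1+\xi_1^{k-1}}2+O(1/m)\Big\}.$$
This has the sign of $\xi_1^{k-1}$.

If the word is in the language, the clock thus repeats lines 1, 2, 0 forever, and no run from $y^0$ terminates. Otherwise Lemma 4(B) provides a time congruent to $1$ at which $\xi_1=-1$. The clock then enters line $*$ and stays there.

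**(iii) Termination.** In the latter case, a later repetition of the full sign vector gives a periodic run with constant clock signs. Let $o$ and $o'$ be its largest oscillations in the clock and in the remaining variables.

For every component we have $\operatorname{osc}x_i\le\operatorname{osc}y_i$. This is clear if its sign is constant. Otherwise $0$ lies between the extreme values of $y_i$, and $x_i$ equals $0$ or $y_i$. Hence (5.1) gives
$$o\le O(\Lambda)o',\qquad o'\le O(\Lambda)o+O(m\mu)o'.$$
So $o=o'=0$, and the run terminates as in the proof of Lemma 1. (Q.E.D.)

## 6. Concluding Remark

By the Remark in Section 2, the constant $1/2$ in the maximum norm bound of Theorem 2 cannot be lowered. The reductions do not depend on how a piece is chosen on a boundary, so the hardness holds for every tie-breaking rule.

The complementarity problems constructed here are strongly monotone and well conditioned, and hence easy to solve by other means. What is hard is to predict Algorithm EN. Our results concern full steps and do not cover variants with a line search. For symmetric matrices we have settled only Problem 1, and we do not know the complexity of Problem 3.
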